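# Which Treatment Effects Can Randomization Tests Detect? An Exact Threshold for A/B Experiments with Additive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Lee and Toulis (2025) show that a randomization test has exponentially small type II error when the outcome model lies in a class that can be learned. We determine how far this guarantee can be extended. We use their setting of a Bernoulli design, no interference, and bounded i.i.d. errors that are shared by both arms and may depend on the covariates. Outcomes may range over at least ten times the range of the models. For every bounded class satisfying a measurability condition, we give a formula for a critical mean squared effect. Below it, no valid test has worst-case power above its level, at any sample size. Above it, a randomization test that uses only the outcomes and their squares has uniformly exponentially small type II error. The formula involves a three-point form of shattering, and it equals zero for many classes that cannot be learned. When the population may contain unaffected units, we also find the optimal error exponent, up to constants and a factor of two in the effect size. Finally, we give the corresponding threshold for heterogeneity and, outside one boundary case, the minimax detection rate for Hölder models with a covariate density bounded above and below.

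## 1 Introduction

The first question asked of an A/B experiment is usually whether the treatment did anything. A platform that changes its ranking algorithm, for example, may help some customers and hurt others while leaving the average unchanged. Before running the experiment, it would like to know a sample size that is enough to reveal every effect of a given magnitude.

Guo, Lee and Toulis (2025), hereafter GLT, approach this problem through prediction. Their randomization test compares the cross-validation errors of machine learning (ML) models fitted with and without the treatment. With $k$ folds and outcomes bounded by $M$, their Theorem 2 bounds the type II error by
$$O\big(k\exp\{-Cn\Delta^2/(kM^4)\}\big).$$
When the model class contains the best predictors, $\Delta$ is proportional to the mean squared treatment effect. The theorem requires the Rademacher complexity of the class to vanish, so the outcome model must be learnable.

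In this paper, we ask which classes admit such a guarantee under *any* valid test. Learnability turns out to be far from necessary. In GLT's model, effects can be detected that no learner can predict. For instance, it is enough that the baseline be learnable, with no restriction on the effect beyond boundedness.

Our main result, Theorem 1, gives the necessary and sufficient condition. A class may allow a few types of units to be scattered over the covariate space in an arbitrary pattern. Suppose some mixture of these types has the same mean and variance in the two arms. We construct errors that make the entire outcome distributions agree, so that every test fails. We then show that this is the only obstruction, and that mixtures of three types suffice to describe it. The same analysis gives the optimal error exponent. It has order $\Delta$ for learnable effects, while the order $\Delta^2$ in GLT's bound is optimal for a known baseline and an arbitrary effect.

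### 1.1 Related Work

GLT's theorem is the closest result to ours. Other recent tests for heterogeneous effects built on ML include Lapenta et al. (2026) and Yu (2026). To our knowledge, this literature contains no characterization of the model classes over which power can be guaranteed.

General testability is characterized by total variation separation of convex hulls (Kraft, 1955; Larsson et al., 2026). That criterion does not by itself say which classes are testable or at what rate. In other problems, testability has been tied to learnability. Examples are refutation (Vadhan, 2017; Kothari and Livni, 2018) and the testing of trade-off functions, where Shi et al. (2026) identify finite VC dimension as the threshold. In the present model the two notions differ.

The use of second moments is not new. Ding et al. (2016) test for heterogeneity with a variance ratio, and Zheng and Zhang (2026) recover effect magnitudes from residual covariances. A known noise variance gives dimension-free detection rates in Gaussian regression (Ingster et al., 2010). Our contribution here is the converse: suitably chosen quadratic scores succeed whenever any valid test does, except possibly at the threshold itself.

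We borrow three tools. Our free triples are analogues of the independence tuples of Kerr and Li (2007). Lemma 2 is a three-label version of the disambiguation argument of Alon et al. (2021). Section 3.2 uses Ingster's methods for nonparametric testing (Ingster and Suslina, 2003).

## 2 Setup and Main Method

Each of $n$ units has covariates $X_i$ in a standard Borel space $\mathcal X$, a treatment $Z_i\in\{0,1\}$, and an outcome $Y_i=Y_i(Z_i)$. We use GLT's outcome model without spillovers,
$$Y_i(z)=f(X_i,z)+\varepsilon_i,\qquad f(x,z)=b(x)+z\,h(x),\tag{1}$$
where the intercept is absorbed into the baseline $b$.

**Assumption 1.** The $Z_i$ are i.i.d. Bernoulli$(\pi)$ with $0<\pi<1$, independent of the i.i.d. pairs $(X_i,\varepsilon_i)$. Moreover, $\mathbb E(\varepsilon_i\mid X_i)=0$ and $|Y_i(z)|\le M$ for a fixed $M\ge10$.

**Assumption 2.** The model $f$ belongs to a known class $\mathcal F$ of Borel functions with values in $[-1,1]$. Some countable subclass approximates each member of $\mathcal F$ arbitrarily well on each finite set.

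The countable subclass serves only to ensure measurability. The condition $M\ge10$ leaves room for the errors in our lower bounds. As in GLT, the error distribution may vary with $X_i$, but it does not vary with the treatment.

Fix $\alpha\in(0,1)$. A test $\phi$ is *valid* if it rejects with probability at most $\alpha$ whenever Assumption 1 holds and $h=0$, whatever the baseline. Let $\mathcal P(\delta)$ be the set of all distributions that satisfy both assumptions and have $\mathbb Eh^2(X)\ge\delta$. We study the best guaranteed type II error,
$$\beta_n(\delta)=\inf_{\phi\text{ valid}}\ \sup_{\mathbb P\in\mathcal P(\delta)}\mathbb E_{\mathbb P}(1-\phi).$$
A uniform guarantee of this kind is what a sample size calculation needs. GLT's signal strength is $\Delta=\pi(1-\pi)\mathbb Eh^2(X)$.

### 2.1 Quadratic-Score Randomization Test

Write $\omega(z)=z/\pi-(1-z)/(1-\pi)$. Given a finite set $\Theta(\mathbf X)\subset(\mathbb R^2)^n$ that depends only on the covariates, define
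$$t_n(Y,z,\mathbf X)=\max_{\theta\in\Theta(\mathbf X)}\sum_{i=1}^n\Big\{2\omega(z_i)\big\langle\theta_i,(Y_i,Y_i^2)\big\rangle-\tfrac12|\theta_i|^2\Big\}.\tag{2}$$

**Procedure 1.**

1. Compute $T_n=t_n(Y,Z,\mathbf X)$.
2. Draw $Z^{(1)},\dots,Z^{(R)}$ independently from the design, where $R\ge1/\alpha-1$. Compute $t^{(r)}=t_n(Y,Z^{(r)},\mathbf X)$.
3. Reject if $\mathrm{pval}=(1+\#\{r:t^{(r)}\ge T_n\})/(1+R)$ is at most $\alpha$.

Under the null, the $R+1$ statistics are exchangeable. The procedure is therefore finite-sample valid, and it stays valid if (2) is replaced by any other statistic. It rejects whenever $T_n$ exceeds every $t^{(r)}$.

## 3 Power Analysis

We call $f(x)=(f(x,0),f(x,1))\in K=[-1,1]^2$ the *type* of a unit with covariates $x$. For a type $w=(u,v)$, write
$$h(w)=v-u,\qquad m(w)=\frac{u+v}2,\qquad \psi(w)=(v-u,\ v^2-u^2).$$
The vector $\psi$ is the effect of treatment on the first two moments. Indeed, the error variance cancels in
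$$\mathbb E\big[\omega(Z_i)(Y_i,Y_i^2)\mid X_i\big]=\psi(f(X_i)).\tag{3}$$

**Definition 1.** A class *shatters* a sequence $(x_i)_{i\in I}$ by sets $(B_1,B_2,B_3)$ if, for every $j\in\{1,2,3\}^I$, some member $f$ has $f(x_i)\in B_{j_i}$ for all $i\in I$.

A triple $(w_1,w_2,w_3)\in K^3$ is *free* if, for every $\eta>0$, the class $\mathcal F$ shatters arbitrarily long sequences by the open $\eta$-balls around $w_1,w_2,w_3$. Repetitions are allowed in both the triple and the sequences. A *free law* $Q$ is a probability distribution on a free triple.

Our analysis rests on two quantities:
$$\delta^*=\max\big\{\mathbb E_Qh^2:\ Q\text{ free},\ \mathbb E_Q\psi=0\big\},$$
$$\rho(t)=\min\Big\{\frac{|\mathbb E_Q\psi|^2}{\mathbb E_Qh^2}:\ Q\text{ free},\ \mathbb E_Qh^2\ge t\Big\},\qquad t>0.$$
We set $\max\emptyset=0$ and $\min\emptyset=\infty$.

The free triples form a closed subset of $K^3$, so these extrema are attained. Hence $\rho(t)>0$ exactly when $t>\delta^*$. The point mass at any value $f(x)$ is free, and $|\psi|^2\le5h^2$. Hence $\rho(t)\le5$ whenever $\mathcal P(t)$ is nonempty.

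We call $x_0$ a *neutral point* if $f(x_0)=(0,0)$ for all $f\in\mathcal F$. It represents units that the experiment does not reach. Adding a neutral point to $\mathcal X$ changes neither $\delta^*$ nor $\rho$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\delta>0$, and that $\mathcal P(\delta)$ is nonempty.*

*(a) If $\delta<\delta^*$, then $\beta_n(\delta)=1-\alpha$ for every $n$.*

*(b) If $\delta^*<t<\delta$, then $\Theta$ can be chosen so that, for all sufficiently large $n$, Procedure 1 satisfies*
$$\sup_{\mathbb P\in\mathcal P(\delta)}\mathbb P(\mathrm{pval}>\alpha)\le R\exp\Big\{-c\,n\,\rho(t)\frac{(\delta-t)^2}{\delta}\Big\}.$$
*Here $c>0$ depends only on $M$ and $\pi$.*

*(c) If $\mathcal X$ has a neutral point, then for every $t>\delta$ and every $n$,*
$$\beta_n(\delta)\ge\exp\Big\{-\frac{Cn\delta\rho(t)+\log2}{1-\alpha}\Big\},$$
*where $C$ is an absolute constant.*

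The proof is in Appendix A. When there is a neutral point, parts (b) and (c) give
$$c'\delta\,\rho(\delta/2)\le\liminf_n\frac{-\log\beta_n(\delta)}n\le\limsup_n\frac{-\log\beta_n(\delta)}n\le C'\delta\,\rho(2\delta),$$
with constants that do not depend on $\mathcal F$ or $\delta$.

The condition that replaces GLT's complexity assumption has a simple geometric form. Call a triple *interlaced* if
$$m(w_1)\le m(w_2)\le m(w_3),\qquad h(w_1)h(w_2)<0,\qquad h(w_2)h(w_3)<0.$$
In words, a harmed type lies between two helped types, or the reverse.

**Corollary 1.** *Under Assumptions 1 and 2, there is a uniformly consistent valid test against $\mathcal P(\delta)$ for every $\delta>0$ if and only if $\mathcal F$ has no free interlaced triple.*

*Proof.* By Theorem 1, the first property is equivalent to $\delta^*=0$. Note that $\psi=h\cdot(1,2m)$.

For an interlaced triple, write $m(w_2)=a\,m(w_1)+(1-a)\,m(w_3)$ with $a\in[0,1]$. Weights proportional to $a/|h(w_1)|$, $1/|h(w_2)|$ and $(1-a)/|h(w_3)|$ give $\mathbb E_Q\psi=0$ and $\mathbb E_Qh^2>0$.

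Conversely, suppose a free law has $\mathbb E_Q\psi=0$ and $\mathbb E_Qh^2>0$. Both signs of $h$ occur among its atoms, and one sign occurs only once. The midpoint of that atom is a weighted average of the midpoints of the atoms of opposite sign. This gives a free interlaced triple, possibly with $w_1=w_3$. ∎

In the following examples, $\mathcal X=[0,1]$ with a neutral point added, and statements about exponents are for small $\delta$. A real-valued class is *learnable* if its fat-shattering dimension is finite at every scale (Alon et al., 1997). If $\ell$ is linear and $\{\ell\circ f:f\in\mathcal F\}$ is learnable, then $\ell$ is constant on each free triple. Otherwise, two points of the triple would witness infinite fat-shattering dimension.

**Example 1 (Learnable effect).** Suppose $h$ ranges over a learnable class, and the baseline is arbitrary. Then $h$ is constant on free triples, so $\rho\ge1$ and $\delta^*=0$. The optimal exponent has order $\delta$.

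**Example 2 (Learnable baseline).** Suppose $b+ah$ ranges over a learnable class for some fixed $a\in[0,1]$. On a free triple, $u+ah$ equals a constant $\ell\in[-1,1]$, and
$$v^2-u^2=2\ell h+(1-2a)h^2.$$
Hence $\rho(t)\ge(1-2a)^2t/5$, and $\delta^*=0$ whenever $a\ne1/2$. The case $a=1/2$ can fail: the class of all $f$ with $f(x,1)=-f(x,0)$ has $\delta^*=4$.

Now take $b=0$ and $h$ arbitrary. The uniform law on $(0,\pm\sqrt t)$ gives $\rho(t)\le t$, so the optimal exponent has order $\delta^2$. These effects are detectable but not predictable. If $h$ has independent random signs on $N$ equally likely covariate values, no learner improves on the prediction $0$ by more than $n/N$ in expected squared error. Here $N$ can be arbitrarily large.

**Example 3 (Nonzero thresholds).** If we know only that $|b|\le r\le1$, then $\delta^*=4r^2$. Indeed, $\mathbb E_Q\psi=0$ forces $\mathbb E_Qv^2=\mathbb E_Qu^2\le r^2$, so $\mathbb E_Qh^2\le4r^2$. The types $\pm(r,-r)$ attain this bound.

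If we know only that $h\ge-r$, where $0\le r\le2$, then $\delta^*=2r$. The upper bound follows from $(h+r)(2-h)\ge0$. A mixture of $(-1,1)$ and $(r/2,-r/2)$ attains it.

**Example 4 (Three types are needed).** Let $\mathcal F$ consist of all functions whose types lie in
$$\{(-1,-\tfrac12),\ (\tfrac14,-\tfrac14),\ (\tfrac12,1)\}.$$
The weights $(\frac14,\frac12,\frac14)$ give $\delta^*=1/4$. Deleting any one of the three types gives $\delta^*=0$.

### 3.1 A Residualized Method

The set $\Theta$ in Theorem 1 comes from a compactness argument. For a learnable baseline there is an explicit statistic with a finite-sample bound. Let $\mathcal F_0$ be a class of functions $\mathcal X\to[-1,1]$ with the approximation property in Assumption 2. Define
$$t_n^{\rm sq}(Y,z,\mathbf X)=\sup_{b'\in\mathcal F_0}\frac1n\sum_{i=1}^n(z_i-\pi)\,(Y_i-b'(X_i))^2.$$
Let $\mathcal R_n=n^{-1}\mathbb E\sup_{b'\in\mathcal F_0}|\sum_i\sigma_i(Y_i-b'(X_i))^2|$, where the $\sigma_i$ are independent random signs. This is GLT's complexity for the model without treatment.

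**Proposition 1.** *Suppose that Assumption 1 holds, that $b\in\mathcal F_0$, and that $\Delta=\pi(1-\pi)\mathbb Eh^2(X)$ exceeds $\mathcal R_n$. Then Procedure 1 with statistic $t_n^{\rm sq}$ satisfies*
$$\mathbb P(\mathrm{pval}>\alpha)\le(R+1)\exp\Big\{-\frac{n(\Delta-\mathcal R_n)^2}{2(M+1)^4}\Big\}.$$

GLT's residualized method has signal strength $\pi(1-\pi)[\mathbb Eh(X)]^2$. Squared residuals recover the full signal strength of their ML-assisted test. They do so without modeling $h$, and hence without any condition on its complexity.

### 3.2 Sample Size Determination

We now quantify the benefit of a simple baseline under smoothness assumptions. Let $\mathcal H^s$ be the Hölder ball of order $s$ and radius $1/2$ on $[0,1]^p$. Let $\mathcal H^0$ consist of all Borel functions bounded by $1/2$.

**Theorem 2.** *Suppose that Assumption 1 holds, $n\ge2$ and $\alpha\le1/2$. Let $X$ have an unknown density on $[0,1]^p$ with values in $[1/2,2]$. Let $b\in\mathcal H^{s_b}$ and $h\in\mathcal H^{s_h}$, with known $s_b>0$ and $s_h\ge0$. Exclude the case $s_h<s_b=p/4$, and set*
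$$s=\max\{s_h,\ \min(s_b,p/4)\},\qquad\delta_n=n^{-4s/(4s+p)}.$$
*There are constants $c,C>0$, independent of $n$, with the following properties.*

*(a) A randomization test has power at least $0.8$ whenever $\mathbb Eh^2(X)\ge C\delta_n$.*

*(b) No valid test has power at least $0.8$ against all such alternatives with $\mathbb Eh^2(X)\ge c\delta_n$.*

The required sample size therefore has order $\delta^{-1-p/(4s)}$. The classical testing rate has $s_h$ in place of $s$. In model (1), the effect inherits the smoothness of the baseline, up to $p/4$. In particular, if $s_b>p/4$, then order $\delta^{-2}$ units suffice for an arbitrarily rough effect.

## 4 Treatment Effect Heterogeneity

We turn to the null hypothesis that $h$ is constant. A test is now valid if it has level $\alpha$ under Assumption 1 for every baseline and every constant effect.

Following Ding et al. (2016), GLT maximize a randomization p-value over candidate effects. We use
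$$\mathrm{pval}^{\rm het}=\sup_{|\tau|\le2M}\mathrm{pval}(\tau).$$
Here $\mathrm{pval}(\tau)$ comes from Procedure 1 applied to the outcomes $(Y_i-\tau Z_i)/(2M+1)$. The draws $Z^{(r)}$ are the same for all $\tau$, and $\Theta$ may depend on $\tau$. Under the null, the true effect is among the candidates, so the test is valid.

Define
$$\delta^*_{\rm het}=\max\big\{\mathrm{Var}_Q(h):\ Q\text{ free},\ \mathrm{Var}_Q(u)=\mathrm{Var}_Q(v)\big\}.$$

**Theorem 3.** *Consider all alternatives that satisfy Assumptions 1 and 2 and have $\mathrm{Var}(h(X))\ge\delta>0$.*

*(a) If $\delta<\delta^*_{\rm het}$, every valid test has worst-case power at most $\alpha$, for every $n$.*

*(b) If $\delta>\delta^*_{\rm het}$, the sets $\Theta$ can be chosen so that $\mathbb P(\mathrm{pval}^{\rm het}>\alpha)\le Re^{-cn}$ uniformly, for some $c>0$ and all sufficiently large $n$.*

GLT raise the concern that maximizing the p-value may cost power. Theorem 3 shows that, with a suitable statistic, it does not raise the critical effect size.

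The two thresholds can differ. The class of all nonnegative effects has $\delta^*=0$ but $\delta^*_{\rm het}=1$, attained by the uniform law on $(0,0)$ and $(-1,1)$. A learnable baseline makes both thresholds zero.

## 5 Conclusion

In the additive-error model, the only obstruction to uniform detection is a freely scattered mixture of three types whose first two moments agree across the arms. Learnability of the outcome model rules this out, but so do much weaker conditions.

Our upper bounds rely on the errors being shared by the arms. The lower bounds in Theorems 1 and 3 rely on errors that may depend on the covariates. The general test is not claimed to be computationally efficient, and the sample size at which its bound takes effect is not explicit. We do not settle the behavior exactly at the thresholds or the boundary case of Theorem 2. Extensions to spillovers also remain open.

## Appendix A. Proofs on the Test Power

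### A.1 Preliminaries

Constants $c,C$ may change from line to line. Let $\lambda$ be the density proportional to $(4-y^2)_+^4$. It has mean zero and satisfies
$$|\lambda'|+|\lambda''|\le C\sqrt\lambda,\tag{4}$$
$$\lambda(y)\le4\{\lambda(y_1)+\lambda(y_2)\}\quad\text{if }y_1\le y\le y_2\le y_1+2.\tag{5}$$
Differentiation gives (4). If $0\notin[y_1,y_2]$, monotonicity gives (5). Otherwise one endpoint lies in $[-1,1]$, and (5) follows from $\lambda(0)<4\lambda(1)$.

The first lemma turns agreement of two moments into agreement of distributions.

**Lemma 1.** *Let $Q$ put mass $q_j$ on $w_j=(u_j,v_j)\in K$ for $j=1,2,3$, and let $|\tau|\le2$. There are mean-zero errors $\varepsilon^{(j)}$, each with an independent summand of density $\lambda$, with the following properties.*

*Draw $j\sim q$, and set $Y(0)=u_j+\varepsilon^{(j)}$ and $Y(1)=v_j+\varepsilon^{(j)}$. Then $|Y(z)|\le9$, and the densities $p_z$ of $Y(z)-(z-\frac12)\tau$ satisfy:*

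*(i) If $\mathbb E_Q(h-\tau)=\mathbb E_Q[(h-\tau)m]=0$, then $p_0=p_1$.*

*(ii) If $\tau=0$, then $-\log\int\sqrt{p_0p_1}\le C|\mathbb E_Q\psi|^2$ for an absolute constant $C$.*

*Proof.* Write $a_j=h(w_j)-\tau$ and $m_j=m(w_j)$. Take the following independent variables:

- $W$ with density $\lambda$;
- $U_1,U_2,U_3$, uniform on $[-\frac12,\frac12]$;
- $V_1,V_2,V_3$, with $\mathbb P(V_j=\pm2)=\frac12\pm m_j/4$.

Define
$$\varepsilon^{(j)}=W+V_j-m_j+\sum_{l\ne j}a_lU_l.$$
This has mean zero, and $|Y(z)|\le2+2+4+1=9$. Given $j$,
$$Y(z)-(z-\tfrac12)\tau=W+V_j+\sum_{l\ne j}a_lU_l+(z-\tfrac12)a_j.$$

Let $g$ be the density of $W+\sum_{l=1}^3a_lU_l$, which does not depend on $j$. The identity
$$\lambda(y-a_j/2)-\lambda(y+a_j/2)=-a_j\,\mathbb E\lambda'(y-a_jU_j)$$
supplies the missing uniform variable, and so
$$p_1(y)-p_0(y)=-\sum_jq_ja_j\Big\{\Big(\frac12+\frac{m_j}4\Big)g'(y-2)+\Big(\frac12-\frac{m_j}4\Big)g'(y+2)\Big\}.\tag{6}$$
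The right side is linear in $\sum_jq_ja_j$ and $\sum_jq_ja_jm_j$. This proves (i).

For (ii), put $\bar g(y)=g(y-2)+g(y+2)$. By (4) and Jensen's inequality, $|g'|\le C\sqrt g$. Hence (6) gives
$$(p_1-p_0)^2\le C|\mathbb E_Q\psi|^2\,\bar g.$$
Since now $|a_j|\le2$, inequality (5) gives
$$p_0(y)+p_1(y)\ge\tfrac14\sum_jq_j\,\mathbb Eg(y-V_j)\ge\bar g(y)/16.$$
Write $\mathcal A=\int\sqrt{p_0p_1}$. Both densities vanish outside $[-9,9]$, so
$$2(1-\mathcal A)\le\int\frac{(p_1-p_0)^2}{p_0+p_1}\le C|\mathbb E_Q\psi|^2.$$
Finally, $p_0$ and $p_1$ are mixtures of translates of $\lambda$, with paired shifts at most $2$ apart. The Cauchy–Schwarz inequality gives
$$\mathcal A\ge\min_{|a|\le2}\int\sqrt{\lambda(y)\lambda(y-a)}\,dy>0.$$
Thus $-\log\mathcal A\le C(1-\mathcal A)$, which proves (ii). ∎

The second lemma shows that, without shattering, a short list of guesses rules out one of three sets at almost every unit.

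**Lemma 2.** *Suppose $\mathcal F$ shatters no sequence longer than $d$ by $(B_1,B_2,B_3)$. Put $D_n=\lfloor d\log_{3/2}(n+1)\rfloor$. For any $x_1,\dots,x_n$ there is a set $\Sigma\subset\{1,2,3\}^n$, of size at most $(n+1)^{D_n}$, with the following property. For each $f\in\mathcal F$, some $\sigma\in\Sigma$ has $f(x_i)\in B_{\sigma_i}$ for at most $D_n$ indices $i$.*

*Proof.* For $\mathcal G\subset\mathcal F$, let $\mathrm{sh}_i(\mathcal G)$ count the sets $I\subset\{i,\dots,n\}$ for which $\mathcal G$ shatters $(x_l)_{l\in I}$. The empty set counts exactly when $\mathcal G$ is nonempty. We have $\mathrm{sh}_1(\mathcal F)\le(n+1)^d$.

Let $\mathcal G_j=\{f\in\mathcal G:f(x_i)\in B_j\}$. If some $\mathcal G_j$ shatters $I\subset\{i+1,\dots,n\}$, then so does $\mathcal G$. If all three do, then $\mathcal G$ also shatters $I\cup\{i\}$. Therefore
$$\sum_{j=1}^3\mathrm{sh}_{i+1}(\mathcal G_j)\le2\,\mathrm{sh}_i(\mathcal G).$$

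Given $E\subset\{1,\dots,n\}$, start from $\mathcal G=\mathcal F$ and process $i=1,\dots,n$ in order. Let $\sigma_i$ be the first $j$ that minimizes $\mathrm{sh}_{i+1}(\mathcal G_j)$. If $i\in E$, replace $\mathcal G$ by $\mathcal G_{\sigma_i}$. Let $\Sigma$ collect the resulting sequences over all $E$ with $|E|\le D_n$.

Given $f$, build $E$ recursively by including $i$ exactly when $f(x_i)\in B_{\sigma_i}$. Then $f$ always remains in $\mathcal G$, so the count stays at least one. The count never increases, and it is multiplied by at most $2/3$ at each $i\in E$. Hence $|E|\le D_n$. ∎

When the $B_j$ are open, Assumption 2 makes every shattering event in this construction Borel in $(x_1,\dots,x_n)$. Hence $\Sigma$ is measurable.

### A.2 Proof of Theorem 1

Steps 1–3 prove (b), and Steps 4–5 prove (a) and (c).

**Step 1. Find a score for each free triple.** Put $\rho=\rho(t)\in(0,5]$ and $\gamma=\rho(\delta-t)/8$. Let $\mathbb D$ be the closed disc of radius $3$ about the origin, which contains $\psi(K)$. For $\theta\in\mathbb D$ and $w\in K$, define
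$$G(\theta,w)=2\langle\theta,\psi(w)\rangle-|\theta|^2-\rho\{h(w)^2-t\},$$
$$\Gamma(w_1,w_2,w_3)=\max_{\theta\in\mathbb D}\min_jG(\theta,w_j).$$
For every free law $Q$,
$$\max_{\theta\in\mathbb D}\mathbb E_QG(\theta,\cdot)=|\mathbb E_Q\psi|^2-\rho(\mathbb E_Qh^2-t)\ge0.$$
The inequality is immediate if $\mathbb E_Qh^2<t$, and it follows from the definition of $\rho$ otherwise. Since $G$ is concave in $\theta$, the minimax theorem gives $\Gamma\ge0$ on every free triple.

**Step 2. Construct $\Theta$.** The set $\{\Gamma\le-\gamma\}\subset K^3$ is compact and contains no free triple. We can therefore cover it by finitely many products of open balls,
$$B_1^l\times B_2^l\times B_3^l,\qquad l=1,\dots,L,$$
such that $\mathcal F$ shatters no sequence longer than some $d<\infty$ by any $(B_1^l,B_2^l,B_3^l)$.

For $\mathbf j\in\{1,2,3\}^L$, let $S_{\mathbf j}=K\setminus\bigcup_lB^l_{j_l}$. A triple of points in $S_{\mathbf j}$ lies in none of the products, so it has $\Gamma>-\gamma$. Thus any three of the compact convex planar sets
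$$\{\theta\in\mathbb D:G(\theta,w)\ge-\gamma\},\qquad w\in S_{\mathbf j},$$
have a common point. By Helly's theorem, all of them share a point $\theta_{\mathbf j}$. If $S_{\mathbf j}$ is empty, take $\theta_{\mathbf j}=0$.

Apply Lemma 2 to $X_1,\dots,X_n$ for each $l$, obtaining sets $\Sigma^l$. Let $\Theta(\mathbf X)$ consist of the sequences
$$\theta_i=\theta_{(\sigma^1_i,\dots,\sigma^L_i)},\qquad\sigma^l\in\Sigma^l.$$
Then $\log|\Theta|\le LD_n\log(n+1)=O(\log^2n)$.

For each $f\in\mathcal F$, some $\theta\in\Theta$ has $G(\theta_i,f(X_i))\ge-\gamma$ at all but $LD_n$ indices. Also, $G\ge-47$ everywhere. So for all large $n$, uniformly in $f$ and $\mathbf X$, this $\theta$ satisfies
$$\sum_i\big\{2\langle\theta_i,\psi(f(X_i))\rangle-|\theta_i|^2\big\}\ge\rho\sum_i\{h^2(X_i)-t\}-2\gamma n.\tag{7}$$

**Step 3. Bound the type II error.** We have $h^2\in[0,4]$ and $\mathbb Eh^2\ge\delta$. By the multiplicative Chernoff bound, $n^{-1}\sum_ih^2(X_i)\ge(\delta+t)/2$ except with probability at most $\exp\{-n(\delta-t)^2/(32\delta)\}$. On this event, the right side of (7) is at least $2\gamma n$.

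The score $2\omega(z_i)\langle\theta_i,(Y_i,Y_i^2)\rangle$ is bounded in absolute value by $\kappa|\theta_i|$, where $\kappa=4M^2/\min(\pi,1-\pi)$. If the $\xi_i$ are independent centered scores, Hoeffding's inequality gives, for $a>0$,
$$\mathbb P\Big(\pm\sum_i\xi_i\ge a+\tfrac12\sum_i|\theta_i|^2\Big)\le e^{-a/\kappa^2}.\tag{8}$$
Here we used $(a+x/2)^2\ge2ax$.

For the observed assignment, condition on $\mathbf X$ and use the $\theta$ from (7), together with (3) and (8). For a redrawn assignment, condition on $(\mathbf X,Y)$. All scores then have mean zero, and we apply (8) with a union bound over $\Theta$. Taking $a=\gamma n/2$ in both cases gives
$$T_n>\tfrac32\gamma n\quad\text{and}\quad\max_rt^{(r)}<\tfrac12\gamma n,\tag{9}$$
except with probability at most
$$e^{-n(\delta-t)^2/(32\delta)}+\big\{1+R(n+1)^{LD_n}\big\}e^{-\gamma n/(2\kappa^2)}.$$
On the event (9), the test rejects. Since $\rho\le5$ and $\delta-t\le\delta$, part (b) follows.

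**Step 4. Scatter the types.** Fix $n$. Let $Q$ be a free law with weights $q$, and take $\nu\in(0,1]$ with $\nu\mathbb E_Qh^2>\delta$. We use $\nu<1$ only when there is a neutral point $x_0$. Take the errors from Lemma 1 with $\tau=0$.

Choose $x_1,\dots,x_N$ shattered by the $\eta$-balls around the triple, where $\eta<1$. For each $J\in\{1,2,3\}^N$, choose $f_J\in\mathcal F$ with $|f_J(x_i)-w_{J_i}|<\eta$ for all $i$.

Define a distribution $\mathbb P_J$ as follows. Draw an index $I$ that equals $0$ with probability $1-\nu$ and is otherwise uniform on $\{1,\dots,N\}$. Set $X=x_I$ and $f=f_J$. The error is zero if $I=0$, and has the law of $\varepsilon^{(J_I)}$ otherwise. This distribution satisfies Assumption 1, because $9+\eta\le M$.

Now draw the coordinates of $J$ independently from $q$. By the law of large numbers, $\mathbb P_J\in\mathcal P(\delta)$ with probability tending to one as $\eta\to0$ and $N\to\infty$.

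Let $\bar{\mathbb P}$ have the same law of $(I,Z)$. Under it, $Y=0$ if $I=0$, and $Y$ has density $p_Z$ otherwise. Replacing each $f_J(x_i)$ by $w_{J_i}$ changes the law of the sample by at most $n\eta\int|\lambda'|$ in total variation. After this replacement, the sampled types are independent draws from $Q$ unless a nonzero index repeats. Therefore
$$\mathrm{TV}\big(\mathbb E_J\mathbb P_J^{\otimes n},\ \bar{\mathbb P}^{\otimes n}\big)\le Cn\eta+n^2/N.$$
It follows that the worst-case type II error of any test is at least its type II error under $\bar{\mathbb P}$, minus a term that vanishes as $\eta\to0$ and $N\to\infty$.

**Step 5. Compare with a null distribution.** For (a), take $Q$ attaining $\delta^*$ and $\nu=1$. By Lemma 1(i), $p_0=p_1$, so $\bar{\mathbb P}$ is a null distribution. Every valid test accepts under it with probability at least $1-\alpha$. Hence $\beta_n(\delta)\ge1-\alpha$, and the test that rejects at random with probability $\alpha$ gives equality.

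For (c), we may assume $\rho(t)<\infty$. Take $Q$ attaining $\rho(t)$ and $\nu=\min(1,2\delta/\mathbb E_Qh^2)$. Obtain a null distribution $\mathbb P_0$ from $\bar{\mathbb P}$ by replacing both $p_0$ and $p_1$ with $p_*=\sqrt{p_0p_1}/\mathcal A$. By Lemma 1(ii),
$$\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le\nu\{\mathrm{KL}(p_*\|p_0)+\mathrm{KL}(p_*\|p_1)\}=-2\nu\log\mathcal A\le C\delta\rho(t).$$
Suppose a valid test accepts with probability $\bar\beta$ under $\bar{\mathbb P}$. The data processing inequality gives
$$n\,\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\ge(1-\alpha)\log(1/\bar\beta)-\log2.$$
Together with Step 4, this proves (c). ∎

### A.3 Proof of Proposition 1

At $b'=b$, each summand of the observed statistic has mean
$$\pi(1-\pi)\big\{\mathbb E(h(X)+\varepsilon)^2-\mathbb E\varepsilon^2\big\}=\Delta.$$

Next consider a redrawn assignment. By Jensen's inequality, replacing $Z_i^{(r)}-\pi$ with $Z_i^{(r)}-Z_i'$, where $Z'$ is an independent copy, can only increase the expected supremum. These differences are symmetric and bounded by one. The contraction principle then gives $\mathbb Et^{(r)}\le\mathcal R_n$.

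All summands lie in a common interval of length $(M+1)^2$. Put $x=(\Delta-\mathcal R_n)/2$. By the Hoeffding and McDiarmid inequalities, each of the events $\{T_n\le\Delta-x\}$ and $\{t^{(r)}\ge\mathcal R_n+x\}$ has probability at most $\exp\{-2nx^2/(M+1)^4\}$. If none of these $R+1$ events occurs, the test rejects. ∎

### A.4 Proof of Theorem 2

Let $k_j=2^{jp}$, and choose $J$ with $k_J\asymp n^{2p/(4s+p)}$. Then
$$\sqrt{k_J}/n\asymp k_J^{-2s/p}\asymp\delta_n.$$
Norms and inner products below are those of Lebesgue $L^2$.

**Step 1. Construct the test.** Let $\Pi_j$ be the projection onto piecewise polynomials of degree at most $\lceil\max(s_b,s_h)\rceil$ on the $k_j$ dyadic cubes. Its kernel $K_j$ satisfies $\iint K_j^2\le Ck_j$. Taylor's theorem gives
$$\|b-\Pi_jb\|\le Ck_j^{-s_b/p},\qquad\|h-\Pi_jh\|\le Ck_j^{-s_h/p}.$$

Set $a_j=j+1$ if $s_h<p/4<s_b$, and $a_j=J-j+1$ otherwise. Define
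$$A(z)=\frac1n\sum_i\omega(z_i)Y_i^2,\qquad A_j(z)=\frac1{n(n-1)}\sum_{i\ne l}K_j(X_i,X_l)\,\omega(z_i)Y_i\,\omega(z_l)Y_l.$$
Run Procedure 1 with $R=\lceil1/\alpha\rceil$ and the statistic
$$\max\Big\{\sqrt n\,A(z),\ \max_{0\le j\le J}\frac{nA_j(z)}{a_j\sqrt{k_j}}\Big\}.$$

Write $\delta=\mathbb Eh^2(X)$ and $g=h\,p_X$, where $p_X$ is the covariate density. By (3) and the variance formula for U-statistics,
$$\mathbb EA(Z)=\delta+2\langle b,g\rangle,\qquad\mathrm{Var}\,A(Z)\le C/n,$$
$$\mathbb EA_j(Z)=\|\Pi_jg\|^2,\qquad\mathrm{Var}\,A_j(Z)\le C\big(\|\Pi_jg\|^2/n+k_j/n^2\big).$$
Under a redrawn assignment, the means are zero and the variances are at most $C/n$ and $Ck_j/n^2$.

Since $\sum_ja_j^{-2}\le2$, Chebyshev's inequality shows that all the $t^{(r)}$ lie below a fixed constant with probability at least $0.9$. Applying it again to $T_n$, we find a constant $C_1$ such that the power is at least $0.8$ unless
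$$\delta+2\langle b,g\rangle\le C_1n^{-1/2}\quad\text{and}\quad\|\Pi_jg\|^2\le C_1a_j\sqrt{k_j}/n\ \text{ for all }j\le J.\tag{10}$$

**Step 2. Show that (10) forces $\delta\le C\delta_n$.** Note that $\|h\|$ and $\|g\|$ are at most $\sqrt{2\delta}$.

If $s=s_h$, then $a_J=1$, and the claim follows from
$$\delta=\langle\Pi_Jh,\Pi_Jg\rangle+\langle h-\Pi_Jh,g\rangle\le C\sqrt{\delta\delta_n}.$$

Otherwise $s=\min(s_b,p/4)$ and $s_b\ne p/4$. Expanding $b$ over the nested projections gives
$$|\langle b,g\rangle|\le C\sum_{j\le J}k_j^{-s_b/p}\|\Pi_jg\|+Ck_J^{-s_b/p}\sqrt\delta\le\frac C{\sqrt n}\sum_{j\le J}a_j^{1/2}k_j^{1/4-s_b/p}+C\sqrt{\delta\delta_n}.$$
If $s_b>p/4$, the last sum is bounded. If $s_b<p/4$, it is at most a constant times its final term. In both cases the first term on the right is at most $C\delta_n$. Since $n^{-1/2}\le\delta_n$ here, (10) gives $\delta\le C\delta_n+C\sqrt{\delta\delta_n}$. This proves (a).

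**Step 3. Prove the lower bound.** Let $X$ be uniform, and let the errors have density $\lambda$. Take a nonzero smooth function, bounded by one and supported inside the unit cube. Let $\varphi_l$ be its rescaled copy on the $l$th of the $k=k_J$ cubes. For a sign vector $\sigma$, put
$$e_\sigma=a\sum_l\sigma_l\varphi_l,\qquad a=c_1k^{-s/p}.$$

Set $f(x,z)=\chi_ze_\sigma(x)$. Here $\chi_z=2z-1$ if $s\ge s_b$, and $\chi_z=z$ otherwise. In the second case, $b=0$ and $s\ge p/4$. For small $c_1$, both smoothness constraints hold, and $\mathbb Eh^2(X)\ge c\,c_1^2\delta_n$.

Let $e=a\sum_l\varphi_l$, and define
$$\bar\lambda_x(y)=\frac{\lambda(y-e(x))+\lambda(y+e(x))}2,\qquad\zeta(x,y)=\frac{\lambda(y-e(x))-\lambda(y+e(x))}{2\bar\lambda_x(y)},$$
with $0/0=0$. Taylor's theorem, (4) and (5) give
$$\int\zeta^2\bar\lambda_x\le Ca^2,\qquad|\bar\lambda_x-\lambda|\le Ca^2\sqrt{\bar\lambda_x}.\tag{11}$$

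Let $\bar{\mathbb P}$ be the law of one observation, averaged over uniform $\sigma$. On cube $l$ we have $d\mathbb P_\sigma/d\bar{\mathbb P}=1+\sigma_l\chi_z\zeta$. Put $v=\mathbb E_{\bar{\mathbb P}}(\chi_Z^2\zeta^2)\le Ca^2$. The likelihood ratio of $\mathbb E_\sigma\mathbb P_\sigma^{\otimes n}$ to $\bar{\mathbb P}^{\otimes n}$ has second moment
$$\mathbb E_{\sigma,\sigma'}\Big(1+\frac vk\sum_l\sigma_l\sigma_l'\Big)^n\le e^{n^2v^2/(2k)}\le e^{Cc_1^4}.$$

In the first case, $\bar{\mathbb P}$ is a null distribution. In the second case, (11) shows that its squared Hellinger distance from the null distribution with $f=0$ is at most $Ca^4$. Moreover, $na^4\le Cc_1^4$ because $s\ge p/4$.

So for small $c_1$, the mixture of alternatives is within $0.1$ in total variation of a null sample. The average power of a valid test is then at most $\alpha+0.1<0.8$. This proves (b). ∎

## Appendix B. Proof of Theorem 3

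**Part (a).** Let $Q$ attain $\delta^*_{\rm het}$, and put $\tau=\mathbb E_Qh$. Then
$$\mathbb E_Q[(h-\tau)m]=\tfrac12\{\mathrm{Var}_Q(v)-\mathrm{Var}_Q(u)\}=0.$$
Repeat Step 4 of Appendix A.2 with $\nu=1$, using the errors from Lemma 1 for this $\tau$. The variance of $h(X)$ under $\mathbb P_J$ converges in probability to $\mathrm{Var}_Q(h)>\delta$.

By Lemma 1(i), the treated outcome under $\bar{\mathbb P}$ has the law of the control outcome plus $\tau$. Thus $\bar{\mathbb P}$ is the observed-data law of a model with constant effect. Every valid test rejects under it with probability at most $\alpha$, which proves (a).

**Part (b).** Put $M'=2M+1$. For $|\tau|\le2M$, define
$$\mathcal F^\tau=\big\{(x,z)\mapsto(f(x,z)-\tau z)/M':\ f\in\mathcal F\big\}.$$
This class satisfies Assumption 2. Its free laws are the images of the free laws $Q$ of $\mathcal F$ under $(u,v)\mapsto(u,v-\tau)/M'$.

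If such an image has $\mathbb E\psi=0$, then $\tau=\mathbb E_Qh$ and $\mathrm{Var}_Q(u)=\mathrm{Var}_Q(v)$. Its mean squared effect is then $\mathrm{Var}_Q(h)/M'^2$. So the threshold of $\mathcal F^\tau$ is at most $\delta^*_{\rm het}/M'^2$.

Under any of our alternatives, the outcomes $(Y_i-\tau Z_i)/M'$ follow model (1) with class $\mathcal F^\tau$. Their mean squared effect is at least $\delta/M'^2$. Steps 1–3 of Appendix A.2 therefore give a set $\Theta^\tau$ and a margin $\gamma_\tau>0$ such that (9) fails with probability at most $Re^{-c_\tau n}$, uniformly, for all large $n$.

Now keep $\Theta^\tau$ fixed and change the shift from $\tau$ to $\tau'$. Since $|\theta_i|\le3$, each statistic changes by at most $Cn|\tau-\tau'|$. Hence (9) implies rejection for all $\tau'$ in a fixed open interval around $\tau$.

Finitely many of these intervals cover $[-2M,2M]$. For each $\tau'$, use the set $\Theta^\tau$ of the first interval that contains it. A union bound over the intervals completes the proof. ∎
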